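# Conformal Threshold, A Sharp Condition Number Bound for Splitting Sparse SPD Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Electric Vertex Splitting (EVS) divides the vertex and edge weights of a symmetric-positive-definite (SPD) matrix among subgraphs. The splitting is conformal if every part is symmetric-nonnegative-definite (SNND). A conformal splitting need not exist, and we ask how large the condition number may be before it is lost.

We give the exact worst-case answer for every layout, that is, for every prescribed pattern of overlaps and adjacencies. The threshold is $(1+\rho)/(1-\rho)$, where $\rho$ measures how much of the norm of a matrix can be seen inside one subgraph. Up to the threshold, one fixed table of weights splits every matrix conformally. Above it, some matrix with that layout has no conformal splitting, even if each connected subgraph may be filled in.

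If every vertex lies in at most $q$ subgraphs, the threshold over all such partitions is $2^q/(2^q-2)$, and equal division attains it. For two subgraphs with a boundary of $w$ layers, it is $\cot^2(\pi/(4w+4))$. For layouts in which no vertex is split more than once, the threshold is also the limit up to which the Virtual Transmission Method can be guaranteed to converge for all positive impedances.

**Key words**: Sparse Linear System, Electric Vertex Splitting, Domain Decomposition, Condition Number, Overlap, Norm Localization

**New words**: Layout, Conformal Threshold, Weight Table

## 1. Introduction

Many parallel solvers for an SPD system $Ax=b$ begin by writing $A$ as a sum of SNND matrices, one for each subgraph. The Virtual Transmission Method (VTM) of Wei and Yang [1], an algebraic relative of Lions' method [2], is one of them. Element matrices supply such a sum when they are available. When only $A$ is given, the sum has to be found.

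Theorem 4.2 of [1] asserts that EVS can find it for every SPD matrix and every boundary. This fails for a $4\times4$ matrix (Example 2.1). On the other hand, the assertion is plainly true near the identity. So there is a condition number at which it stops being true. Three lines of earlier work bear on its value.

The first is chordal decomposition. All SNND matrices on a graph split over its cliques exactly when the graph is chordal [3]. Blekherman and Shu [4] and Shu [5] measure the failure for cycles, series-parallel graphs and related families, again with cliques as subgraphs. Johnston et al. [6] give spectral conditions when all subsets of a fixed size are allowed. These results do not cover general partitions.

The second is algebraic domain decomposition. Local SNND matrices can be written down for diagonally dominant systems [8], and an exact splitting is equivalent to a local Gram representation [9]. For general SPD systems, Gouarin and Spillane [7] divide each weight equally and then correct the parts that come out indefinite. They do not determine when this correction can be avoided.

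The third is localization. The IMS formula [10] splits an operator by a partition of unity, at the cost of an error term. Chen, Tessera, Wang and Yu [11] introduced operator norm localization, and Sako [12] proved it equivalent to the existence of slowly varying partitions of unity on spaces of bounded geometry. These tools yield sufficient conditions. They leave open whether a splitting adapted to the individual matrix, perhaps with new edges, could do much better.

We show that in the worst case over a layout it cannot do better at all. The sufficient half of our theorem is an exact finite form of the duality behind [12]. The necessary half is the main step. It turns any matrix whose norm is poorly localized into a well-conditioned SPD matrix that cannot be split. To our knowledge, this converse and the resulting general formula are new.

Section 2 recalls EVS, and Section 3 defines layouts. Section 4 states the main theorem, and Section 5 gives the splitting that attains it. Section 6 computes thresholds, Section 7 applies them to VTM, and Section 8 concludes. The proofs are in the appendices.

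## 2. Electric Vertex Splitting

All matrices are real. We write $\|\cdot\|$ for the spectral norm, $\kappa(A)$ for $\lambda_{\max}/\lambda_{\min}$, and $\circ$ for the entrywise product. The relation $A\preceq B$ means that $B-A$ is SNND.

The graph of a symmetric matrix $A$ has an edge $uv$ when $u\ne v$ and $a_{uv}\ne0$. A **partition** is a family of vertex sets $V_1,\dots,V_N$, called subgraphs, such that every vertex and every edge lies in at least one of them. Vertices in more than one subgraph form the boundary.

**Definition 2.1**: An **EVS scheme** is a sum $A=\sum_jA_j$ of symmetric matrices, where $A_j$ vanishes outside $V_j\times V_j$ and has no edge that $A$ lacks. It is **conformal** if every $A_j$ is SNND.

**Example 2.1**: Let $V_1=\{1,2,3\}$, $V_2=\{2,3,4\}$ and

$$A=\begin{pmatrix}3&-2&-2&0\\-2&3&0&-2\\-2&0&3&2\\0&-2&2&3\end{pmatrix}.$$

Since $(A-3I)^2=8I$, this matrix is SPD. Put $z_1=(1,1,1,0)^T$ and $z_2=(0,1,-1,1)^T$. Every EVS scheme satisfies
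$$z_1^TA_1z_1+z_2^TA_2z_2=12-16<0,$$
so none is conformal.

The proof in [1] eliminates inner vertices, which here creates an edge between vertices 2 and 3. To cover such constructions, we also consider a weaker notion.

**Definition 2.2**: A **splitting with fill** is a sum $A=\sum_CA_C$. Here $C$ runs over the connected components of the graphs induced on $V_1,\dots,V_N$, and $A_C$ is any SNND matrix that vanishes outside $C\times C$.

A conformal EVS scheme is a splitting with fill. For two connected subgraphs, a Schur complement always gives a splitting with fill. In our negative results with fill, each connected piece of $V_j$ counts as a subgraph of its own, and there may be many pieces.

## 3. Layout

A layout records how subgraphs meet, without fixing the graph.

**Definition 3.1**: A **layout** $L$ consists of a finite set $\Gamma$ of types, a reflexive symmetric relation $\sim$ on $\Gamma$, and a set of colours $\sigma(s)\subseteq\{1,\dots,N\}$ for each type $s$. We require $\sigma(s)\cap\sigma(t)\neq\emptyset$ whenever $s\sim t$. Put $\Gamma_j=\{s:j\in\sigma(s)\}$.

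A partitioned matrix **has layout $L$** if there is a map $\tau$ from its vertices to $\Gamma$ such that $V_j=\tau^{-1}(\Gamma_j)$ and
$$a_{uv}\ne0\ \Longrightarrow\ \tau(u)\sim\tau(v).$$

Every partitioned graph defines a layout, with the vertices as types. Coarser layouts describe whole families of partitions.

**Example 3.1**: Let the types be the nonempty sets of at most $q$ colours, with two types related when they intersect. This layout describes all partitions into $N$ subgraphs with **multiplicity** at most $q$, meaning that each vertex lies in at most $q$ subgraphs. The case $q=2$ is the level-one splitting of [1].

**Example 3.2**: For $w\ge1$, the layout $S_w$ has types $0,\dots,w+1$, with $s\sim t$ when $|s-t|\le1$. Its colour classes are $\Gamma_1=\{0,\dots,w\}$ and $\Gamma_2=\{1,\dots,w+1\}$. It describes two subgraphs whose boundary is $w$ layers thick. Example 2.1 has layout $S_1$.

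## 4. Conformal Threshold

Let $\mathcal S$ be the space of symmetric matrices $B$ on $\Gamma$ with $B_{st}=0$ unless $s\sim t$. Let $B_j$ be the principal submatrix of $B$ on $\Gamma_j$. Define

$$\rho(L)=\min_{0\ne B\in\mathcal S}\frac{\max_j\|B_j\|}{\|B\|},\qquad \kappa^*(L)=\frac{1+\rho(L)}{1-\rho(L)}.\tag{4.1}$$

The numerator in the definition of $\rho$ is a norm on $\mathcal S$, so $0<\rho\le1$. We set $\kappa^*=\infty$ when $\rho=1$. The number $\rho$ is a finite version of the localization constant of [11, 12]. We call $\kappa^*$ the **conformal threshold**.

**Theorem 4.1** (Conformal Threshold): Let $L$ be any layout.

(a) Every SPD matrix with layout $L$ and $\kappa(A)\le\kappa^*(L)$ has a conformal EVS scheme. If $\kappa(A)<\kappa^*(L)$, each $A_j$ can be made SPD on $V_j$.

(b) For every $\kappa>\kappa^*(L)$, some SPD matrix with layout $L$ and $\kappa(A)\le\kappa$ has no splitting with fill. In particular, it has no conformal EVS scheme.

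Part (a) is proved in Appendix 1 and part (b) in Appendix 2. Conformality is preserved by $A\mapsto DAD$ for invertible diagonal $D$. In (a), the condition number may therefore be measured after diagonal scaling.

## 5. Weighted Splitting

**Definition 5.1**: A **weight table of level $\gamma>0$** consists of SNND matrices $P_j,Q_j$ on $\Gamma$, vanishing outside $\Gamma_j\times\Gamma_j$, such that

$$\sum_j(P_j-Q_j)_{st}=\gamma\quad(s\sim t),\qquad \sum_j(P_j+Q_j)_{ss}=1\quad(s\in\Gamma).\tag{5.1}$$

Maximizing $\gamma$ is a semidefinite program that depends only on the layout. Table 1 shows how the weights are used. There $P_j^\tau$ has entries $(P_j)_{\tau(u)\tau(v)}$, and $Q_j^\tau$ is defined in the same way.

**Table 1.** Weighted splitting

| Step | Operation |
|---|---|
| 1 | Take a weight table of level $\gamma$ for the layout. |
| 2 | Set $\mu=(\lambda_{\max}(A)+\lambda_{\min}(A))/2$ and $H=A/\mu-I$. |
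| 3 | Set $A_j=\mu\,[\,P_j^\tau\circ(I+H/\gamma)+Q_j^\tau\circ(I-H/\gamma)\,]$. |

**Theorem 5.1** (Optimal Weights): The largest level of a weight table is $\rho(L)$. A table of level $\gamma$ gives a conformal EVS scheme for every SPD matrix with layout $L$ and $\kappa(A)\le(1+\gamma)/(1-\gamma)$.

Each edge weight is thus divided in fixed proportions, and the vertex weights need only the single number $\mu$. By Theorem 4.1(b), no other procedure has a better guarantee in terms of the layout and the condition number.

## 6. Explicit Thresholds

The three theorems of this section are proved in Appendix 3.

### 6.1. Arbitrary Boundaries

**Equal division** gives each entry of $A$, in equal parts, to the subgraphs that contain it. This is the splitting used in [7].

**Theorem 6.1** (Multiplicity): Let $q\ge2$. For every partition of multiplicity at most $q$, equal division of an SPD matrix is conformal whenever

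$$\kappa(A)\le\frac{2^q}{2^q-2}.$$

For every larger bound on $\kappa(A)$, some SPD matrix with a partition of multiplicity $q$ has no splitting with fill.

So the assertion of [1] for arbitrary level-one boundaries becomes true under the hypothesis $\kappa(A)<2$, and the number 2 cannot be raised.

### 6.2. Layers and Boxes

Cut each axis of a $d$-dimensional grid into intervals. Let consecutive intervals share $w$ grid points, and let each keep at least one point of its own. Colour the intervals alternately, so that each axis has layout $S_w$.

The resulting boxes have a layout with types $\{0,\dots,w+1\}^d$ and colours $\{1,2\}^d$. For the $3^d$-point stencil, two types are related when each coordinate differs by at most one. For the $(2d+1)$-point stencil, at most one coordinate may differ.

**Theorem 6.2** (Layers): Put $\varphi=\pi/(2w+2)$ and $c=\cos\varphi$. The values in Table 2 are exact.

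**Table 2.** Thresholds of layered layouts

| Layout | $\rho$ | $\kappa^*$ | $\kappa^*$ for $w=1$ |
|---|---|---|---|
| $S_w$ | $c$ | $\cot^2(\varphi/2)$ | $3+2\sqrt2$ |
| Boxes, $(2d+1)$-point | $c$ | $\cot^2(\varphi/2)$ | $3+2\sqrt2$ |
| Boxes, $3^d$-point | $c^d$ | $(1+c^d)/(1-c^d)$ | $3$ when $d=2$ |

For $S_w$ the optimal scheme is explicit. If $u$ and $v$ lie in layers $s$ and $t$, then

$$(A_1)_{uv}=a_{uv}\frac{\cos s\varphi\,\cos t\varphi}{c^{|s-t|}},\qquad (A_2)_{uv}=a_{uv}\frac{\sin s\varphi\,\sin t\varphi}{c^{|s-t|}}.$$

These thresholds are worst cases over all graphs with the given layout. The next example shows that the first one is already sharp on an ordinary mesh. It uses the signed cycle familiar from [4].

**Example 6.1**: Take the nine-point grid with columns $1,\dots,w$ as the boundary. The vertices
$$(0,0),\ (1,1),\dots,(w,1),\ (w+1,0),\ (w,-1),\dots,(1,-1)$$
form a chordless cycle of length $2w+2$. Let $K$ have weight $-1/2$ on one edge of this cycle, $1/2$ on its other edges, and zero elsewhere. Its nonzero eigenvalues are among the numbers $\cos((2k+1)\varphi)$, and $\|K\|=c$.

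For $1<\theta<1/c$, the matrix $A=I-\theta K$ is SPD. Its condition number tends to $\cot^2(\varphi/2)$ as $\theta\downarrow1$.

The cycle meets each $V_j$ in a path. Let $z_j$ be zero off that path and $\pm1$ on it, with $z_j(u)z_j(v)K_{uv}>0$ along its edges. Every EVS scheme then gives
$$\sum_jz_j^TA_jz_j=(2w+2)(1-\theta)<0.$$
Placing small weights on the remaining grid edges does not change this sum.

### 6.3. Overlap

Say that a partition has **overlap $r$** if every ball of radius $r$ in the graph of $A$ lies in one subgraph.

**Theorem 6.3** (Overlap): Let $q\ge2$ and $r\ge1$ be integers. An SPD matrix with a partition of multiplicity at most $q$ and overlap $r$ has a conformal EVS scheme whenever

$$\kappa(A)\le\coth^2\frac{\operatorname{arccosh}\sqrt q}{2r}.$$

In particular, $r\ge\frac14\sqrt{\kappa(A)}\,\ln(4q)$ suffices. Conversely, there is an absolute constant $c_0$ such that, for all $q$ and $r$, some such matrix with $\kappa(A)\le c_0(1+r/\ln q)^2$ has no splitting with fill.

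The bound does not involve the size or the degrees of the graph. For $r=1$ it equals $(\sqrt q+1)/(\sqrt q-1)$. So overlap one raises the guaranteed margin above $\kappa=1$ from order $2^{-q}$ to order $q^{-1/2}$.

## 7. Convergence of VTM

Assume now that each type has at most two colours. Every boundary vertex becomes a pair of twin ports, and $J$ exchanges the twins. Let $\tilde A=\operatorname{diag}(A_j)$ act on the split vertices. The errors of VTM satisfy

$$\tilde Ax^k=\omega^k,\qquad u^k+Z\omega^k=J(u^{k-1}-Z\omega^{k-1}).\tag{7.1}$$

Here $u^k$ is the port part of $x^k$, and the currents $\omega^k$ vanish at inner vertices. The impedance matrix $Z$ is positive, diagonal and equal on twins.

**Theorem 7.1** (Convergence Limit): Let $L$ have at most two colours per type.

(a) Every SPD matrix with layout $L$ and $\kappa(A)<\kappa^*(L)$ has an EVS scheme for which VTM converges for all $Z$ and all initial values.

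(b) For every $\kappa>\kappa^*(L)$, some SPD matrix with layout $L$ and $\kappa(A)\le\kappa$ has the following property. For every EVS scheme, and $Z=zI$ with $z$ sufficiently large, (7.1) has an exponentially growing solution.

The proof is in Appendix 4. Part (b) does not exclude convergence for specially chosen impedances.

## 8. Conclusion

For every layout, the condition number up to which conformal splitting is guaranteed equals $(1+\rho)/(1-\rho)$. Fixed weights attain this bound. Neither adapting the scheme to the matrix nor filling in connected subgraphs improves it in the worst case.

The matrices that prove sharpness in general are large and have high degree. On one prescribed graph the threshold may be higher than that of its layout, and we have not determined it in general.

## Appendix 1. Proof of Theorem 5.1 and Theorem 4.1(a)

**Lemma A1.1**: Every weight table has level $\gamma\le\rho$.

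Proof: Take $B\in\mathcal S$ and a unit vector $\psi$. By (5.1),
$$\gamma\,\psi^TB\psi=\sum_j\langle B,\ \psi\psi^T\circ P_j-\psi\psi^T\circ Q_j\rangle,$$
where $\langle\cdot,\cdot\rangle$ is the trace inner product. The matrices $\psi\psi^T\circ P_j$ and $\psi\psi^T\circ Q_j$ are SNND and supported on $\Gamma_j$. Their traces add up to 1 over all $j$. Hence $\gamma|\psi^TB\psi|\le\max_j\|B_j\|$. ∎

**Lemma A1.2**: A weight table of level $\rho$ exists.

Proof: Let $R\in\mathcal S$ have entry 1 at every related pair. Consider all pairs
$$\Big(R\circ\sum_j(P_j-Q_j),\ \operatorname{diag}\sum_j(P_j+Q_j)\Big),$$
with $P_j,Q_j$ SNND and supported on $\Gamma_j$. They form a convex cone. It is closed, because the second component bounds the traces of all $P_j$ and $Q_j$.

Suppose $(\rho R,I)$ is outside this cone. Separation gives $C\in\mathcal S$ and a diagonal matrix $D$ with $\operatorname{tr}D<\rho\langle C,R\rangle$ and
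$$\sum_j\big(\langle D-C,P_j\rangle+\langle D+C,Q_j\rangle\big)\ge0$$
for all admissible $P_j,Q_j$. Thus $-D_j\preceq C_j\preceq D_j$ for every $j$, and so $D\succeq0$. After adding a small multiple of $I$, we may assume that $D$ is SPD.

Put $B=D^{-1/2}CD^{-1/2}$ and $\psi=D^{1/2}\mathbf 1$. Then $\|B_j\|\le1$ for all $j$, while
$$\psi^TB\psi=\langle C,R\rangle>\operatorname{tr}D/\rho=|\psi|^2/\rho.$$
This contradicts (4.1). ∎

Now consider Table 1. Since $\|H\|=(\kappa(A)-1)/(\kappa(A)+1)\le\gamma$, both matrices $I\pm H/\gamma$ are SNND. So are $P_j^\tau$ and $Q_j^\tau$. By the Schur product theorem, $A_j$ is SNND.

Each $A_j$ is supported on $V_j$ and has no new edge. Equation (5.1) gives $\sum_jA_j=\mu(I+H)=A$. This proves Theorem 5.1 and the first claim of Theorem 4.1(a).

If $\kappa(A)<\kappa^*$, split $A-\varepsilon I$ for a small $\varepsilon>0$, and divide $\varepsilon I$ equally. Every part is then SPD on its subgraph. ∎

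## Appendix 2. Proof of Theorem 4.1(b)

We may assume $\rho<1$, so $N\ge2$. By (4.1), after scaling and possibly changing sign, there are $B\in\mathcal S$ and a unit vector $\psi$ with

$$\|B_j\|\le1\ \text{ for all }j,\qquad \psi^TB\psi=1/\rho.\tag{A2.1}$$

We lift $B$ to a large matrix $H$ with signs. The signs reduce its norm to nearly 1, but they can be undone consistently inside every connected subgraph.

The norm estimate uses an approximate Efron–Stein decomposition, as in the analysis of high-dimensional expanders [13]. Covers of such expanders obstruct local-to-global statements in [14]. Our construction is elementary and needs no result from either paper.

**Step 1. A signed expander.** Let $h$ be an $m\times m$ Hadamard matrix, with $m$ a power of 2, and put $\delta=m^{-1/2}$. Let $\Lambda=\{\pm1\}\times\{1,\dots,m\}$, with negation $-(\alpha,a)=(-\alpha,a)$. Define
$$\Omega=\{((\alpha,a),(\beta,b))\in\Lambda^2:\ \alpha\beta h_{ab}=1\}.$$
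Then

$$(p,p')\in\Omega\ \Longrightarrow\ (-p,-p')\in\Omega\ \text{ and }\ (p,-p')\notin\Omega.\tag{A2.2}$$

Give $\Omega$ the uniform probability measure. Both of its marginals are uniform. Let $\Pi_1$, $\Pi_2$ and $\Pi_0$ be the orthogonal projections onto functions of $p$, functions of $p'$, and constants.

For $f$ on $\Lambda$, put $\hat f(a)=\frac12(f(1,a)-f(-1,a))$. The indicator of $\Omega$ is $(1+\alpha\beta h_{ab})/2$, so
$$\mathbb E_\Omega[f(p)g(p')]-\mathbb Ef\,\mathbb Eg=m^{-2}\hat f^{\,T}h\,\hat g.$$
Since $\|h\|=\sqrt m$ and $|\hat f|^2\le m\,\mathbb Ef^2$, we obtain

$$\|\Pi_1\Pi_2-\Pi_0\|\le\delta.\tag{A2.3}$$

**Step 2. One copy for each pair of colours.** Let $X$ be the set of arrays $x=(x_{jk})_{j\ne k}$ with $(x_{jk},x_{kj})\in\Omega$ for all $j<k$. It is a product of $\binom N2$ copies of $\Omega$. Call $x_j=(x_{jk})_{k\ne j}$ the label of colour $j$. For a set $T$ of colours, write $x_T=(x_j)_{j\in T}$.

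Let $E_T$ be the orthogonal projection onto functions of $x_T$. It is a tensor product over the pairs $j<k$. The factor is $I$, $\Pi_1$, $\Pi_2$ or $\Pi_0$ according as $T\cap\{j,k\}$ is $\{j,k\}$, $\{j\}$, $\{k\}$ or empty.

Each factor of $E_TE_{T'}$ equals the corresponding factor of $E_{T\cap T'}$, except that $\Pi_1\Pi_2$ or $\Pi_2\Pi_1$ may replace $\Pi_0$. By (A2.3),

$$\|E_TE_{T'}-E_{T\cap T'}\|\le\tbinom N2\delta.\tag{A2.4}$$

The map $x\mapsto-x$ preserves $X$, has no fixed point, and commutes with each $E_T$. Let $X_+$ contain one point from each pair $\pm x$. The restriction of $E_T$ to odd functions has the symmetric matrix
$$F_T(x,y)=E_T(x,y)-E_T(x,-y),\qquad x,y\in X_+.$$
We have $F_\emptyset=0$ and $F_{\{1,\dots,N\}}=I$, and (A2.4) also holds for the $F_T$.

Let $T\ne\emptyset$. Then $F_T(x,y)$ is positive if $x_T=y_T$, negative if $x_T=-y_T$, and zero otherwise. These cases are mutually exclusive, so

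$$\sum_{y\in X_+}|F_T(x,y)|=\sum_{y\in X}E_T(x,y)=1.\tag{A2.5}$$

**Step 3. The lifted matrix.** Take the vertex set $\Gamma\times X_+$, with $\tau(s,x)=s$. Define
$$H_{(s,x),(t,y)}=B_{st}\,F_{\sigma(s)\cap\sigma(t)}(x,y).$$
This matrix is symmetric and has layout $L$.

**Lemma A2.1**: $\|H\|\le1+O(\delta)$, where the constant depends only on $N$ and $\|B\|$.

Proof: Put $G_U=\sum_{T\subseteq U}(-1)^{|U\setminus T|}F_T$. Möbius inversion gives $F_T=\sum_{U\subseteq T}G_U$. In particular, $\sum_UG_U=I$ and $G_\emptyset=0$.

The exact relations $F_TF_{T'}=F_{T\cap T'}$ would imply $G_U^2=G_U$ and $G_UG_{U'}=0$ for $U\neq U'$. To check this, replace $F_T$ by the function $W\mapsto\mathbf 1[W\subseteq T]$ on sets of colours. These functions are linearly independent and satisfy the same relations, and $G_U$ becomes the indicator of $W=U$.

Each product $G_UG_{U'}$ expands into at most $4^N$ terms. Hence (A2.4) gives
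$$G_U^2=G_U+O(\delta),\qquad G_UG_{U'}=O(\delta)\quad(U\ne U').$$

Let $B^U$ keep the entries $B_{st}$ with $U\subseteq\sigma(s)\cap\sigma(t)$ and be zero elsewhere. Then
$$H=\sum_{U\ne\emptyset}B^U\otimes G_U.$$
For $U\neq\emptyset$, the matrix $B^U$ is a principal submatrix of some $B_j$, padded with zeros. Thus $\|B^U\|\le1$, and
$$H^2=\sum_{U\neq\emptyset}(B^U)^2\otimes G_U^2+O(\delta)\preceq I\otimes\sum_UG_U^2+O(\delta)I\preceq(1+O(\delta))I.\qquad∎$$

Given $\kappa>\kappa^*$, choose $\theta\in(\rho,1)$ with $(1+\theta)/(1-\theta)<\kappa$. Put
$$A=I-\theta H.$$
By Lemma A2.1, $A$ is SPD and $\kappa(A)\le\kappa$ when $m$ is large.

**Step 4. The obstruction.**

**Lemma A2.2**: $A$ has no splitting with fill.

Proof: Along an edge inside $V_j$, the label $x_j$ changes at most by a sign. So on a connected component $C$ of $V_j$, we can write $x_j=\varepsilon_C(x)\,\ell_C$, with a fixed label $\ell_C$ and signs $\varepsilon_C(x)$. Put $z_C(s,x)=\psi_s\varepsilon_C(x)$ on $C$, and $z_C=0$ elsewhere.

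We claim that the matrices $z_Cz_C^T$ agree wherever their index sets overlap. Suppose $(s,x)$ and $(t,y)$ both lie in a component of colour $j$, and both lie in a component of colour $k>j$. Then $x_j=\varepsilon y_j$ and $x_k=\varepsilon'y_k$ for some signs. The two matrices have entries $\varepsilon\psi_s\psi_t$ and $\varepsilon'\psi_s\psi_t$ at this pair. Both $(y_{jk},y_{kj})$ and $(\varepsilon y_{jk},\varepsilon'y_{kj})$ belong to $\Omega$, so (A2.2) forces $\varepsilon=\varepsilon'$.

Hence there is one symmetric matrix $Y$ that equals $z_Cz_C^T$ on every $C\times C$. A splitting with fill would give
$$\langle Y,A\rangle=\sum_Cz_C^TA_Cz_C\ge0.$$

We now compute this number directly. First, $\operatorname{tr}Y=|X_+|$. Next, take a nonzero entry of $H$ and put $T=\sigma(s)\cap\sigma(t)$. Its two vertices lie in one component of each colour in $T$, so the entry of $Y$ there is $\psi_s\psi_t\operatorname{sign}F_T(x,y)$. By (A2.5) and (A2.1),
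$$\langle Y,H\rangle=\sum_{s\sim t}B_{st}\psi_s\psi_t\sum_{x,y\in X_+}|F_{\sigma(s)\cap\sigma(t)}(x,y)|=|X_+|/\rho.$$
Therefore $\langle Y,A\rangle=|X_+|(1-\theta/\rho)<0$, a contradiction. ∎

This completes the proof of Theorem 4.1.

## Appendix 3. Proof of the Explicit Thresholds

A weight table bounds $\rho$ from below, and any nonzero $B\in\mathcal S$ bounds it from above.

**Proof of Theorem 6.1**: Use the layout of Example 3.1, and put $\gamma=1/(2^q-1)$. For a nonempty set $T$ of colours, let $\chi_T(s)=\mathbf 1[T\subseteq s]$. Define
$$P_j=\gamma\sum_{T\ni j,\ |T|\text{ odd}}\frac{\chi_T\chi_T^T}{|T|},\qquad Q_j=\gamma\sum_{T\ni j,\ |T|\text{ even}}\frac{\chi_T\chi_T^T}{|T|}.$$
If $s$ and $t$ intersect, then
$$\sum_j(P_j-Q_j)_{st}=\gamma\sum_{\emptyset\ne T\subseteq s\cap t}(-1)^{|T|+1}=\gamma.$$
Also $\sum_j(P_j+Q_j)_{ss}=\gamma(2^{|s|}-1)\le1$. Share any deficit equally among the diagonal entries $(P_j)_{ss}$ and $(Q_j)_{ss}$ with $j\in s$.

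This gives a table of level $\gamma$. Its $(s,t)$ entries are the same for all $j\in s\cap t$, so Table 1 produces equal division. The resulting bound is $(1+\gamma)/(1-\gamma)=2^q/(2^q-2)$.

For sharpness, take the types $a\in\{1,\dots,n\}^q$. Give $a$ the $q$ colours $(i,a_i)$, and relate two types when they share a colour. With $\Pi=\mathbf 1\mathbf 1^T/n$, put
$$B=(2\Pi)^{\otimes q}-(2\Pi-I)^{\otimes q}.$$
The two terms agree on pairs that differ in every coordinate, so $B\in\mathcal S$. Moreover, $B\mathbf 1=(2^q-1)\mathbf 1$.

The second term has norm 1. Fixing one coordinate reduces the norm of the first term to $2^q/n$. Hence
$$\rho\le\frac{1+2^q/n}{2^q-1}.$$
Take $n$ large and apply Theorem 4.1(b). ∎

**Proof of Theorem 6.2**: On $S_w$, put $\chi_1(s)=\cos s\varphi$, $\chi_2(s)=\sin s\varphi$ and $\eta(s)=(-1)^s$. Each $\chi_j$ is supported on $\Gamma_j$. Define

$$P_j=\tfrac{1+c}2\,\chi_j\chi_j^T,\qquad Q_j=\tfrac{1-c}2\,(\eta\circ\chi_j)(\eta\circ\chi_j)^T.\tag{A3.1}$$

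Since $\sum_j\chi_j(s)\chi_j(t)=\cos((s-t)\varphi)$, this is a table of level $c$. It gives the scheme displayed in Section 6.2.

Let $B$ be the weighted path on $0,\dots,w+1$, with weight $1/\sqrt2$ on the two end edges and $1/2$ on the others. It fixes $\psi=(1/\sqrt2,1,\dots,1,1/\sqrt2)^T$. The vector $\psi\circ\chi_j$ is positive on $\Gamma_j$ and is an eigenvector of $B_j$ with eigenvalue $c$. By the Perron–Frobenius theorem, $\|B\|=1$ and $\|B_j\|=c$. Thus $\rho(S_w)=c$.

For the $(2d+1)$-point layout, use (A3.1) with $\chi_j(s)=\prod_i\chi_{j_i}(s_i)$ and $\eta(s)=(-1)^{s_1+\dots+s_d}$. The level is again $c$. Placing the same $B$ on the types $(s,0,\dots,0)$ gives $\rho\le c$.

For the $3^d$-point layout, combine two tables by
$$P''=P\otimes P'+Q\otimes Q',\qquad Q''=P\otimes Q'+Q\otimes P'.$$
Then $P''\pm Q''=(P\pm Q)\otimes(P'\pm Q')$, so the levels multiply and $\rho\ge c^d$. The matrix $B^{\otimes d}$ gives $\rho\le c^d$. ∎

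**Proof of Theorem 6.3**: Use the vertices as types, and take $B\in\mathcal S$ with $\max_j\|B_j\|=1$. We refine the power argument of [11, 12] by using the Chebyshev polynomial $p$ of degree $r$.

Assign each vertex to one subgraph that contains its ball of radius $r$. Let $K_j$ be the coordinate projection onto the vertices assigned to $j$, and let $I_j$ be the one onto $V_j$.

Walks of length at most $r$ from the assigned vertices stay in $V_j$. Hence $p(B)K_j=p(I_jBI_j)K_j$. This matrix has norm at most 1, and its range is supported on $V_j$. It follows that
$$p(B)^2=\sum_jp(B)K_jp(B)\preceq\sum_jI_j\preceq qI.$$
So $\|B\|\le\cosh\beta$, where $\beta=\operatorname{arccosh}(\sqrt q)/r$. Therefore
$$\kappa^*\ge\coth^2(\beta/2)\ge(2/\beta)^2\ge(4r/\ln 4q)^2.$$

For the converse, it suffices to find a layout with multiplicity at most $q$, overlap $r$ and $\kappa^*=O((1+r/\ln q)^2)$. Indeed, every matrix with that layout inherits its multiplicity and overlap. For $q<12$, take $S_{2r}$.

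For $q\ge12$, put $k=\lfloor\log_2(q/6)\rfloor$ and $\ell=\lceil r/k\rceil$. Take a finite cubic graph of girth greater than $2k+3$, which exists by [15]. Subdivide every edge into $\ell$ edges, and let the vertices be the types. Let the sets $\Gamma_j$ be the balls of radius $(k+1)\ell$ about the original vertices. These balls induce trees, have overlap $r$, and have multiplicity less than $6\cdot2^k\le q$.

Let $B$ be the adjacency matrix normalized symmetrically by the degrees, so that $\|B\|=1$. Choose $\phi\in(0,\pi/2)$ with $\cos\phi=2\sqrt2/3$, and put $\alpha=\phi/\ell$. On one ball, define a positive function at depth $n\ell+i$, for $0\le i\le\ell$, by
$$f=2^{-n/2}\big[\sin((\ell-i)\alpha)+2^{-1/2}\sin(i\alpha)\big].$$
Extend $f$ by zero outside the ball.

At a subdivision vertex, the average of $f$ over the neighbours is $f\cos\alpha$. At an original vertex other than the centre or a leaf, it is
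$$f\cos\alpha+\tfrac13\,2^{-n/2}(2\sqrt2-3\cos\phi)\sin\alpha=f\cos\alpha.$$
At the leaves the average is smaller, because terms are dropped. At the centre it is smaller, because $2^{-1/2}<\cos\phi$.

The matrix $B_j$ is symmetric and similar to this nonnegative averaging operator restricted to the ball. Hence $\|B_j\|\le\cos\alpha$, and
$$\kappa^*\le\cot^2(\alpha/2)\le(2\ell/\phi)^2.$$
Finally, $q<12\cdot2^k\le24^k$, so $\ell\le1+r\ln24/\ln q$. ∎

## Appendix 4. Proof of Theorem 7.1

(a) By Theorem 4.1(a), we may take $\tilde A$ to be SPD. Then the local systems are uniquely solvable. We use the standard energy argument [2]. In the norm $|v|^2=v^TZ^{-1}v$, the map $J$ is an isometry, so (7.1) gives
$$|u^{k-1}-Z\omega^{k-1}|^2-|u^k-Z\omega^k|^2=4(u^k)^T\omega^k=4(x^k)^T\tilde Ax^k.$$
Summing over $k$ shows that $x^k\to0$.

(b) Take $A$ from Theorem 4.1(b). For every EVS scheme, $\tilde A$ has a negative eigenvalue.

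Let $\Pi_+$ and $\Pi_-$ be the orthogonal projections onto port vectors that are equal and opposite on twins, respectively. Put
$$M(\xi)=\tilde A+\frac\xi z\,\Pi_++\frac1{\xi z}\,\Pi_-.$$

The matrix $M(1)$ contains the local systems of VTM. Its determinant is a polynomial in $1/z$ whose leading coefficient is a principal minor of $A$. So, for all large $z$, it is nonsingular and still has a negative eigenvalue.

On $\ker\Pi_-$, the quadratic form of $\tilde A$ is that of $A$ and is positive definite. Hence $M(\xi)$ is SPD for small $\xi>0$. By continuity, $M(\xi)x=0$ for some $\xi\in(0,1)$ and $x\ne0$.

Put $u_\pm=\Pi_\pm x$ and $\omega=\tilde Ax$. Then $z\omega=-\xi u_+-u_-/\xi$, which is supported on the ports. It follows that
$$u+z\omega=(1-\xi)(u_+-u_-/\xi),\qquad J(u-z\omega)=(1+\xi)(u_+-u_-/\xi).$$
Thus $(\lambda^kx,\lambda^k\omega)$ solves (7.1) with $\lambda=(1+\xi)/(1-\xi)>1$. ∎
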